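# Gaussian random predictors can beat every positive ridge penalty, but only by a margin of order $q^{-13}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Appending $q$ random predictors of variance $\lambda/q$ to a linear model and fitting the minimum-norm interpolator reproduces ridge regression as $q\to\infty$. We ask whether stopping at a finite $q$ can be better than using the best non-negative ridge penalty. For Gaussian random predictors and a fixed underdetermined design, we study the largest relative reduction in risk over all signals, noise levels and test covariances. For all large $q$, it is exactly zero if the design has at most 13 distinct non-zero singular values. With 14 or more, it is positive and of exact order $q^{-13}$. The advantage comes entirely from negative penalties. For every $q$ and a generic design, the risk is an exact average of the ridge risk curve, with a small weight on the negative axis. For non-Gaussian predictors, two observations already allow a margin of order $1/q$.

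## 1 Introduction

Predictors that carry no information can regularize a regression. Let $X$ be an $n\times p$ design matrix and $y$ the response vector, and put $K=XX^\top$. The ridge estimator is
$$\hat\beta_\lambda=X^\top(K+\lambda I)^{-1}y. \tag{1}$$
Now append an $n\times q$ matrix $Z$ of independent random numbers to $X$, fit the minimum-norm interpolator, and keep its first $p$ coefficients. This gives
$$\hat\beta_q=X^\top Gy,\qquad G=(K+W)^{-1},\qquad W=ZZ^\top. \tag{2}$$
Kobak, Lomond and Sanchez (2020) proved that $\hat\beta_q\to\hat\beta_\lambda$ as $q\to\infty$ when the entries of $Z$ have mean zero and variance $\lambda/q$. They used this to explain why the optimal explicit penalty can be negative. They also suggested that finitely many random predictors could serve as a regularizer in their own right.

It is not obvious how good this regularizer is. It has extra variance, but its mean differs from that of ridge regression, and the difference might help. Liao et al. (2023) argue from Jensen's inequality that it has less shrinkage bias than the corresponding ridge estimator, and report that it outperforms ridge regression in economic forecasting. Can it ever beat *optimally tuned* ridge regression?

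For a fixed design with $p>n$, we prove the following:

1. with Gaussian random predictors and large $q$, the best non-negative penalty can be beaten if and only if $X$ has at least 14 distinct non-zero singular values;
2. the largest relative advantage is then of exact order $q^{-13}$;
3. for every $q$, the estimator has the mean of ridge regression with a random penalty, and for generic $X$ also its covariance; this penalty is negative with probability at most $1/(q-n+3)$ when $q\ge n-1$;
4. with non-Gaussian random predictors, a margin of order $1/q$ is possible even for $n=2$.

Earlier analyses of random predictors are approximate or asymptotic (Richards et al., 2021; Mentch and Zhou, 2022; Ullah and Welsh, 2024). They do not resolve findings 1 and 2, which are decided by the fourteenth term of an expansion in $q^{-1/2}$. Finding 3 is an exact counterpart of the approximate subordination relation $\mathbb EG\approx(K+\omega I)^{-1}$ of random matrix theory (Kargin, 2015). Finding 4 shows that the answer depends on the distribution of the predictors, although the limit theorem does not. We are not aware of earlier statements of these results.

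## 2 Results

### 2.1 The advantage of random predictors

Fix $X\ne0$, and let $k_1<\dots<k_d$ be the distinct positive eigenvalues of $K$. Formula (1), extended by continuity at zero, defines $\hat\beta_\lambda$ for all real $\lambda\notin\{-k_1,\dots,-k_d\}$. Except in Section 2.7, the entries of $Z$ are i.i.d. $\mathcal N(0,\tau)$ and $q\ge\max(1,n-\operatorname{rank}X)$, so $G$ exists almost surely.

Let $y=X\beta+\varepsilon$, where $\varepsilon$ is independent of $Z$ and has mean zero and covariance $\sigma^2I$. For a test covariance $\Sigma$, the excess risks conditional on $X$ are
$$R(\lambda)=\mathbb E\|\Sigma^{1/2}(\hat\beta_\lambda-\beta)\|^2,\qquad R_q=\mathbb E\|\Sigma^{1/2}(\hat\beta_q-\beta)\|^2 .$$
We define the *advantage* $\Delta_q$ as the smallest $\Delta\ge0$ such that
$$R_q\ge(1-\Delta)\inf_{\lambda\ge0}R(\lambda)\qquad\text{for all }\beta,\ \sigma>0,\ \Sigma\succ0 .$$

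All our lower bounds come from separating $\mathbb E\hat\beta_q$ from the ridge path by a hyperplane. The following lemma does not use Gaussianity.

**Lemma 1.** *Suppose that $\ker X\neq\{0\}$ and $\mathbb E\|X^\top G\|^2<\infty$. Let $J$ be a set of penalties and $\ell$ an affine function. Suppose that, for some noiseless response $y=X\beta_0$, we have $\ell(\hat\beta_\lambda)\ge0$ for all $\lambda\in J$ and $\mathbb E\ell(\hat\beta_q)<0$. Then for every*
$$\rho<\frac{(\mathbb E\,\ell(\hat\beta_q))^2}{\mathbb E\,\ell(\hat\beta_q)^2}$$
*there are $\beta$, $\sigma>0$ and $\Sigma\succ0$ with $R_q<1-\rho$ and $R(\lambda)\ge1$ on $J$.*

*Proof.* All estimators lie in the row space of $X$, and we may take $\beta_0$ there too. Put $\delta=-\mathbb E\ell(\hat\beta_q)/\mathbb E\ell(\hat\beta_q)^2>0$. On the row space, write $1+\delta\ell(b)=c+w_0^\top b$ with $w_0$ in that space. Take a unit vector $v_0\in\ker X$ and set
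$$w=w_0+v_0,\qquad \beta=\beta_0-(c+w_0^\top\beta_0)v_0 .$$
Then $X\beta=X\beta_0$, and $w^\top(b-\beta)=1+\delta\ell(b)$ on the row space. With $\Sigma=ww^\top$ and $\sigma=0$, we get $R(\lambda)\ge1$ on $J$ and $R_q=1-(\mathbb E\ell)^2/\mathbb E\ell^2$. Increasing $\sigma$ and adding a multiple of $I$ to $\Sigma$ can only increase $R(\lambda)$, and changes $R_q$ continuously. ∎

The law of $W$ is rotation invariant. Hence the compression of $G$ to the range of $K$, which is bounded, has an expectation that acts as a scalar $f_i$ on the eigenspace of $k_i$. Let $\mathcal F$ be the space of functions $\varphi(\lambda)=c_0+\sum_{i=1}^dc_i/(k_i+\lambda)$, and define
$$\mathcal L\varphi=c_0+\sum_{i=1}^dc_if_i .$$
Equivalently, $\mathcal F$ consists of the polynomials of degree at most $d$ divided by $\prod_i(k_i+\lambda)$.

Choose a unit right singular vector $v_i$ of $X$ for each $k_i$. For $\beta_0=\sum_iv_i$ and $\ell(b)=c_0+\sum_ic_iv_i^\top b/k_i$, we have
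$$\ell(\hat\beta_\lambda)=\varphi(\lambda),\qquad \mathbb E\,\ell(\hat\beta_q)=\mathcal L\varphi. \tag{3}$$
To beat ridge regression, it therefore suffices to find $\varphi\in\mathcal F$ that is non-negative on $[0,\infty)$ and has $\mathcal L\varphi<0$.

### 2.2 A case study with one random predictor

Take $n=8$, $p=9$, $q=1$, $\tau=1/2$ and $K=\operatorname{diag}(T,2T,\dots,8T)$. Write $z$ for the random predictor. The Sherman–Morrison formula gives
$$G_{ii}=\frac1{k_i}-\frac{z_i^2}{k_i^2}\int_0^\infty \exp\Big(-\lambda-\lambda\sum_j z_j^2/k_j\Big)d\lambda .$$
Taking Gaussian expectations, we obtain
$$\mathcal L\varphi=\varphi(0)+\frac12\int_0^\infty\frac{\varphi(\lambda)-\varphi(0)}{\lambda}\,e^{-\lambda}\prod_j(1+\lambda/k_j)^{-1/2}d\lambda .$$

Let $P(\lambda)=\sum_{j=0}^4\binom4j(-\lambda)^j/j!$ be the fourth Laguerre polynomial, and let $\varphi=P^2/\prod_j(1+\lambda/k_j)$. This function belongs to $\mathcal F$ and is non-negative on $(-k_1,\infty)$. Under the weight $e^{-\lambda}$, the polynomial $P$ is orthogonal to the cubic $(P-1)/\lambda$. So, by dominated convergence as $T\to\infty$,
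$$\mathcal L\varphi\to1+\frac12\int_0^\infty\frac{P(\lambda)-1}{\lambda}e^{-\lambda}d\lambda=1+\frac12\Big(-4+3-\frac43+\frac14\Big)=-\frac1{24}.$$
By Lemma 1, for large $T$ a single random predictor beats every penalty $\lambda>-k_1$ in some regression problem with this design.

### 2.3 Moments of the implicit penalty

We now take $\tau=\lambda_*/q$ for a fixed $\lambda_*>0$ and let $q\to\infty$. Constants may depend on $X$ and $\lambda_*$. The natural small parameter is $h=\lambda_*/\sqrt q$. We use the basis
$$\varphi_l(\lambda)=\frac{(\lambda-\lambda_*)^l}{D(\lambda)}\quad(0\le l\le d),\qquad D(\lambda)=\prod_{i=1}^d\frac{k_i+\lambda}{k_i+\lambda_*},$$
of $\mathcal F$. If the random predictors acted like a random penalty $\lambda_*+hx$ with $x$ of order one, then $h^{-l}\mathcal L\varphi_l$ would approximate the $l$-th moment of $x$.

Let $A_N$ be an $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance 1 and diagonal variance 2. Then $\mathbb E\operatorname{tr}A_N^l$ is a polynomial in $N$ without constant term. Let $M_l$ be its coefficient of $N$. It vanishes for odd $l$.

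**Lemma 2.** *For $0\le l\le d$, we have $\mathcal L\varphi_l=h^l(M_l+o(1))$ if $l\le14$, and $\mathcal L\varphi_l=O(h^{15})$ if $l\ge15$.*

*Proof.* Write $W=\lambda_*I+hH$, where $H=q^{-1/2}\sum_{r=1}^q(\zeta_r\zeta_r^\top-I)$ and the $\zeta_r$ are standard Gaussian vectors. Put $\Gamma=(K+\lambda_*I)^{-1}$. Iterating $G=\Gamma-hGH\Gamma$ gives
$$G=\sum_{m=0}^{j}(-h)^m\Gamma(H\Gamma)^m+(-h)^{j+1}G(H\Gamma)^{j+1}. \tag{4}$$
Every moment of $\|H\|$ is bounded in $q$. For large $q$ the same holds for $\|G\|\le\operatorname{tr}W^{-1}$, because the diagonal entries of $W^{-1}$ are distributed as $q/(\lambda_*\chi^2_{q-n+1})$. The remainder in (4) is therefore $O(h^{j+1})$ in $L^2$.

By Wick's formula, $\mathbb E\,\Gamma(H\Gamma)^m$ is a sum over pairings of $2m$ Gaussian vectors. Centering removes the pairings that join the two vectors of one factor $H$. Each remaining pairing contributes a product of two terms:

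- The pairing groups the factors $H$ into $c$ cycles, each of length at least two. Summing over the indices $r$ gives the weight $q^{c-m/2}\le1$.
- It arranges the $m+1$ factors $\Gamma$ into one open chain and possibly some closed loops. Summing over coordinates gives $\Gamma^{l+1}$ times a trace of a power of $\Gamma$ for each loop. For $m\geq1$ we have $1\le l\le m$, with $l=m$ exactly when there is no loop.

Collecting powers of $\Gamma$, we get
$$\mathbb EG=\sum_{l=0}^{14}(-h)^l\nu_l\Gamma^{l+1}+O(h^{15}).$$
Here $\nu_0=1$, and $\nu_l$ is, up to $O(h)$, the total weight of the loop-free pairings of order $l$.

As $q\to\infty$, only the pairings with $c=l/2$ survive. These match the factors $H$ in pairs, each pair in one of two ways, so they are exactly the Wick pairings of the GOE. Such a pairing contributes $N^{1+\#\text{loops}}$ to $\mathbb E\operatorname{tr}A_N^l$. Hence $\nu_l\to M_l$.

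By linearity, each fixed $\varphi\in\mathcal F$ satisfies
$$\mathcal L\varphi=\sum_{l=0}^{14}h^l\nu_l\frac{\varphi^{(l)}(\lambda_*)}{l!}+O(h^{15}).$$
The Taylor series of $\varphi_l$ starts with $(\lambda-\lambda_*)^l$, which gives the claim. ∎

The numbers $M_l$ are formally the spectral moments of a GOE matrix of size zero. No matrix has this size, so they need not be the moments of any distribution.

**Lemma 3.** *The matrix $(M_{i+j})_{0\le i,j\le6}$ is positive definite. The matrix $(M_{i+j})_{0\le i,j\le7}$ has a negative eigenvalue.*

*Proof.* Let $b_j=\mathbb E\operatorname{tr}A_N^{2j}$. Ledoux (2009) proved that, for $j\ge4$,
$$\begin{aligned}(j+1)b_j={}&(4j-1)(2N-1)b_{j-1}+(2j-3)(10j^2-9j-8N^2+8N)b_{j-2}\\&-5(2j-3)(2j-4)(2j-5)(2N-1)b_{j-3}\\&-2(2j-3)(2j-4)(2j-5)(2j-6)(2j-7)b_{j-4},\end{aligned}$$
with $b_0=N$, $b_1=N^2+N$, $b_2=2N^3+5N^2+5N$ and $b_3=5N^4+22N^3+52N^2+41N$. Dividing by $N$ and setting $N=0$ gives
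$$M_0,M_2,\dots,M_{14}=1,\ 1,\ 5,\ 41,\ 509,\ 8229,\ 166377,\ 4016613 .$$
The $8\times8$ matrix splits into an even and an odd block:
$$\begin{pmatrix}1&1&5&41\\1&5&41&509\\5&41&509&8229\\41&509&8229&166377\end{pmatrix},\qquad\begin{pmatrix}1&5&41&509\\5&41&509&8229\\41&509&8229&166377\\509&8229&166377&4016613\end{pmatrix}.$$
Two steps of Gaussian elimination have pivots $1,4$ and $1,16$, respectively. They leave
$$\begin{pmatrix}160&3812\\3812&109940\end{pmatrix},\qquad\begin{pmatrix}772&37512\\37512&1738291\end{pmatrix},$$
with determinants $3059056$ and $-65189492$. Thus all pivots are positive except the one with index 7, which is negative. ∎

### 2.4 The threshold at fourteen singular values

**Theorem 4.** *Let the random predictors be Gaussian with variance $\lambda_*/q$. There are constants $c,C,q_0>0$, depending only on $X$ and $\lambda_*$, such that for all $q\ge q_0$:*

*(a) if $d\le13$, then $\Delta_q=0$;*

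*(b) for every $d$, $\Delta_q\le Cq^{-13}$;*

*(c) if $d\ge14$ and $\ker X\ne\{0\}$, then $\Delta_q\ge cq^{-13}$, and this margin is attained against all penalties $\lambda>-k_1$ at once.*

*Proof.* For (a) and (b), we construct a positive random penalty that does not depend on $y$. It will reproduce the mean of $\hat\beta_q$, exactly or nearly, with a smaller covariance.

*The penalty.* For $0\le l\le13$, put $\tilde\nu_l=h^{-l}\mathcal L\varphi_l$ if $l\le d$, and $\tilde\nu_l=M_l$ otherwise. By Lemmas 2 and 3, $\tilde\nu_l\to M_l$, and $(\tilde\nu_{i+j})_{0\le i,j\le6}$ is positive definite for large $q$. Under this condition, Gaussian quadrature (Akhiezer, 1965) gives a positive measure $\omega$ on seven real points with moments $\tilde\nu_0,\dots,\tilde\nu_{13}$. The points are the zeros of the monic orthogonal polynomial of degree seven. Its coefficients converge, so the points stay bounded.

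Let $\mu$ put mass $D(\lambda_*+hx)\,\omega(\{x\})$ at $\lambda_*+hx$. For large $q$ this is a positive measure on $(0,\infty)$, and
$$\int\varphi_l\,d\mu=h^l\int x^l\,d\omega .$$
The right side equals $\mathcal L\varphi_l$ for $l\le\min(d,13)$. For $14\le l\le d$, both it and $\mathcal L\varphi_l$ are $O(h^{14})$.

The constant function belongs to $\mathcal F$. So $\mu$ has mass 1 if $d\le13$, and mass $1+O(h^{14})$ otherwise. Let $\Lambda$ have the normalized law $\mu$, independently of $y$. Then $\operatorname{Var}\Lambda=h^2(1+o(1))$, because $M_1=0$ and $M_2=1$. Moreover,
$$\max_i\big|f_i-\mathbb E(k_i+\Lambda)^{-1}\big|\le C_1h^{14},\qquad\text{with }C_1=0\text{ if }d\le13. \tag{5}$$

*The covariances.* Fix $y$, and write $a=Gy$, $a_\Lambda=(K+\Lambda I)^{-1}y$ and $a_*=\Gamma y$. Use (4) with $j=1$, together with $\mathbb E[Ha_*a_*^\top H]=\|a_*\|^2I+a_*a_*^\top$. Uniformly in $y$,
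$$\begin{aligned}\operatorname{Cov}a&=h^2\,\Gamma\big(\|a_*\|^2I+a_*a_*^\top\big)\Gamma+o(h^2)\|y\|^2,\\ \operatorname{Cov}a_\Lambda&=h^2\,\Gamma a_*a_*^\top\Gamma+o(h^2)\|y\|^2 .\end{aligned}$$
Hence, for some $c_1>0$ and all large $q$,
$$\operatorname{Cov}a-\operatorname{Cov}a_\Lambda\succeq c_1h^2\|y\|^2I. \tag{6}$$

*Parts (a) and (b).* The loss is a sum of squares of affine functions $g(a)=g_0+u^\top a$ with $u$ in the range of $K$. Put $e=\mathbb Eg(a)-\mathbb Eg(a_\Lambda)$. By (5), $|e|\le C_1h^{14}\|u\|\|y\|$.

If $d\le13$, then $e=0$, and (6) gives $\mathbb Eg(a)^2\ge\mathbb Eg(a_\Lambda)^2$. Otherwise put $\delta=C_1^2h^{26}/c_1$. The inequality $(x+e)^2\ge(1-\delta)x^2-e^2/\delta$ gives
$$\mathbb Eg(a)^2\ge(1-\delta)(\mathbb Eg(a_\Lambda))^2-\frac{e^2}{\delta}+\operatorname{Var}g(a_\Lambda)+c_1h^2\|u\|^2\|y\|^2\ge(1-\delta)\,\mathbb Eg(a_\Lambda)^2 .$$
Summing the squares and averaging over $y$, we get $R_q\ge(1-\delta)\mathbb ER(\Lambda)$, with $\delta=0$ when $d\le13$. Since $\Lambda>0$ and $h^{26}=\lambda_*^{26}q^{-13}$, this proves (a) and (b).

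*Part (c).* By Lemma 3, there is a polynomial $P$ of degree seven such that, writing $P(x)^2=\sum_{l=0}^{14}p_lx^l$, we have $\sum_lp_lM_l=-1$. Since $d\ge14$, the function
$$\varphi(\lambda)=\frac{h^{14}P\big((\lambda-\lambda_*)/h\big)^2}{D(\lambda)}=\sum_{l=0}^{14}p_lh^{14-l}\varphi_l(\lambda)$$
belongs to $\mathcal F$. It is non-negative on $(-k_1,\infty)$, and Lemma 2 gives $\mathcal L\varphi=-h^{14}(1+o(1))$.

The coefficients of $\varphi$ stay bounded as $q\to\infty$. The affine function $\ell$ in (3) therefore has $\operatorname{Var}\ell(\hat\beta_q)=O(h^2)$. So $(\mathbb E\ell)^2/\mathbb E\ell^2$ is at least a constant times $h^{28}/h^2=h^{26}$, and Lemma 1 completes the proof. ∎

The exponent is thus a ratio of two scales. The mean leaves the convex hull of the ridge path by $q^{-7}$, while the added variance is of order $q^{-1}$, and $(q^{-7})^2/q^{-1}=q^{-13}$. The case study, where $d=8$, shows that part (a) does need $q$ to be large.

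### 2.5 Implicit negative penalties

For $d\ge14$ and large $q$, no distribution of positive penalties reproduces the mean of $\hat\beta_q$ for all $y$. We now show that a distribution of real penalties does, for each generic $y$ and every $q$. The key is to condition on $s=y^\top Gy$, the squared norm of the full augmented interpolator.

**Theorem 5.** *Fix $y$ with a non-zero projection on every eigenspace of $K$. Let $\tau>0$ be arbitrary, and put $m=\max(q-n+1,0)$. There is a real random penalty $\Lambda$ such that, conditionally on $s$:*

*(a) $\Lambda$ is a root of $y^\top(K+\lambda I)^{-1}y=s$;*

*(b) $\hat\beta_\Lambda$ has the same mean as $\hat\beta_q$, and $\operatorname{Cov}\hat\beta_\Lambda\preceq\operatorname{Cov}\hat\beta_q$, with equality if the non-zero singular values of $X$ are simple;*

*(c) $\Lambda$ is negative with probability at most $1/(m+2)$.*

*Proof.* Let $a=Gy$. Put $t_{\max}=y^\top K^{-1}y$ if $K$ is invertible, and $t_{\max}=\infty$ otherwise. The condition $s<t_{\max}$ is equivalent to $Z^\top a\ne0$, and it holds almost surely. Fix $t\in(0,t_{\max})$.

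*The candidate penalties.* Let $B=yy^\top/t-K$. It has at most one positive eigenvalue because $K\succeq0$, and at least one because $t<t_{\max}$. Denote its eigenvalues by $\lambda_0>0\ge\lambda_1,\dots,\lambda_{n-1}$. We use coordinates in an orthonormal eigenbasis $e_0,\dots,e_{n-1}$, so that $(K+\lambda_jI)e_j=(y_j/t)\,y$.

If $y_j\ne0$, our assumption on $y$ forces $K+\lambda_jI$ to be invertible. Then
$$\hat\beta_{\lambda_j}=tX^\top e_j/y_j,\qquad y^\top(K+\lambda_jI)^{-1}y=t,\qquad\lambda_j\ne0. \tag{7}$$
If $y_j=0$, then $e_j$ is an eigenvector of $K$ orthogonal to $y$, so $-\lambda_j$ is a repeated eigenvalue of $K$. In particular, $y_0\ne0$. Indices with $\lambda_j=0$ have $y_j=0$ and $X^\top e_j=0$, and we omit them from the moment formulas below.

*The level set.* Define
$$\xi(Z)=\min_{v:\,v_0=1}\Big\{\|Z^\top v\|^2+\sum_{j\ge1}|\lambda_j|v_j^2\Big\}$$
on the open set where the minimizer $v$ is unique. The expression in braces is $v^\top(W-B)v+\lambda_0$. Thus $\xi=\lambda_0$ means that $W-B\succeq0$, with kernel spanned by a vector $v$ that has $v_0=1$. We claim that this is equivalent to $G$ existing and $s=t$.

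If $s=t$, then $W-B=K+W-yy^\top/t$ is positive semidefinite with kernel spanned by $a$, by Cauchy–Schwarz. Also $a^\top Ba=\|Z^\top a\|^2>0$, which forces $a_0\neq0$.

Conversely, suppose $\xi=\lambda_0$. If $y^\top v=0$, then $v^\top(K+W)v=0$. This gives $Bv=Wv=0$, contradicting $v_0=1$. Hence $y^\top v\neq0$, so $K+W\succ0$, and
$$a=\frac{t\,v}{y^\top v},\qquad s=t. \tag{8}$$

*Parts (a) and (b).* On this common level set, $\nabla_Zs=-2aa^\top Z$ and $\nabla_Z\xi=2vv^\top Z$. By (8), $\|\nabla s\|=t^2\|\nabla\xi\|/(y^\top v)^2$.

Let $Q$ be surface measure on the level set, weighted by the Gaussian density divided by $\|\nabla\xi\|$. By the coarea formula, for almost every $t$ the law of $Z$ given $s=t$ is proportional to $(y^\top v)^2\,dQ$.

For $j\ge1$, changing the sign of the row $e_j^\top Z$ preserves $Q$ and changes only the sign of $v_j$. Hence $\int(y^\top v)^2dQ\ge y_0^2\int dQ$, so $Q$ is finite and we normalize it. The coordinates with $\lambda_j\neq0$ are bounded, since $|\lambda_j|v_j^2\le\lambda_0$. By the same symmetry, their mixed second moments vanish. Put
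$$\gamma_j=\mathbb E_Qv_j^2,\qquad S=\sum_jy_j^2\gamma_j,\qquad\pi_j=y_j^2\gamma_j/S,$$
where $\gamma_0=1$. Equations (7) and (8) give
$$\begin{aligned}\mathbb E[\hat\beta_q\mid s=t]&=\sum_{y_j\ne0}\pi_j\hat\beta_{\lambda_j},\\ \mathbb E[\hat\beta_q\hat\beta_q^\top\mid s=t]&=\sum_{y_j\ne0}\pi_j\hat\beta_{\lambda_j}\hat\beta_{\lambda_j}^\top+\frac{t^2}{S}\sum_{y_j=0}\gamma_jX^\top e_je_j^\top X .\end{aligned}$$
The last sum is positive semidefinite, and it vanishes if the non-zero singular values are simple. Taking $\Lambda=\lambda_j$ with probability $\pi_j$ proves (a) and (b).

*Part (c).* We first show that
$$|\lambda_j|\gamma_j\le\lambda_0/(m+1)\qquad(j\ge1). \tag{9}$$
Let $z_0=Z^\top e_0$, and let $Z_1$ consist of the remaining $n-1$ rows. Given $Z_1$, we have $\xi=z_0^\top Az_0$, where
$$A=I-Z_1^\top\big(Z_1Z_1^\top+\operatorname{diag}(|\lambda_j|)_{j\ge1}\big)^{-1}Z_1 .$$
Here $0\preceq A\preceq I$, and $A$ is the identity on $\ker Z_1$, which has dimension at least $m$.

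The quantity $|\lambda_j|^{1/2}v_j$ is linear in $z_0$ and vanishes on $\ker Z_1$. Its square is at most $\xi$. It therefore equals $u^\top x$, where $x=A^{1/2}z_0$, $\|u\|\le1$ and $u\perp\ker Z_1$.

Under $Q$ and given $Z_1$, the vector $z_0$ is Gaussian conditioned on $\xi=\lambda_0$. Choose an eigenbasis of the range of $A$ that contains a basis of $\ker Z_1$, and let $\alpha_i\in(0,1]$ be the eigenvalues. Then $x$ has density proportional to $\exp(-\sum_ix_i^2/(2\tau\alpha_i))$ on the sphere $\|x\|^2=\lambda_0$.

The coordinates of $x$ are uncorrelated. Exchanging two of them shows that $\mathbb Ex_i^2\le\mathbb Ex_{i'}^2$ whenever $\alpha_i\le\alpha_{i'}$. So each coordinate outside $\ker Z_1$ has second moment at most $\lambda_0/(m+1)$. This proves (9).

Next, let $U=\sum_{\lambda_j<0}y_j^2/|\lambda_j|$. Consider the vector with coordinates $U/y_0$ at index 0, $-y_j/|\lambda_j|$ where $\lambda_j<0$, and zero elsewhere. It is orthogonal to $y$, so the quadratic form of $B$ is non-positive on it. This reads $\lambda_0U^2/y_0^2-U\le0$, so $U\le y_0^2/\lambda_0$. Together with (9),
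$$\frac{1-\pi_0}{\pi_0}=\frac1{y_0^2}\sum_{j\ge1}y_j^2\gamma_j\le\frac{\lambda_0U}{(m+1)y_0^2}\le\frac1{m+1}.$$
Hence $1-\pi_0\le1/(m+2)$. ∎

### 2.6 Risk bounds for every number of predictors

The penalty in Theorem 5 depends on $y$, whereas $R(\lambda)$ refers to a penalty that does not depend on the noise. This dependence can be removed.

**Theorem 6.** *Let $\sigma>0$, $\Sigma\succ0$ and $R_q<\infty$. There is a probability measure $\mu$ on $\mathbb R$, not depending on $\Sigma$, with $\mu(-\infty,0)\le1/(m+2)$ and*
$$R_q\ge\int R(\lambda)\,\mu(d\lambda).$$
*Equality holds if the non-zero singular values of $X$ are simple. Consequently:*

*(a) $R_q$ is never below the infimum of $R(\lambda)$ over all real penalties;*

*(b) $\Delta_q\le1/2$ always, and $\Delta_q\le1/(q-n+3)$ for $q\ge n-1$;*

*(c) if $\Sigma$ commutes with $X^\top X$, then $R_q\ge\inf_{\lambda\ge0}R(\lambda)$.*

*Proof.* Work in an eigenbasis of $K$, and put $\tilde y_i=(\mathbb Ey_i^2)^{1/2}>0$. Apply Theorem 5 to the deterministic vector $\tilde y$. Let $\mu$ be the unconditional law of the resulting penalty, and draw $\Lambda\sim\mu$ independently of $y$.

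Let $F$ be either $G$ or $(K+\Lambda I)^{-1}$. In both cases $F$ is symmetric, and its law is invariant under conjugation by diagonal sign matrices. So only products of entries whose indices pair up have non-zero mean. For coordinates $i,j$ in the range of $K$, this gives
$$\mathbb E(Fy)_i=\frac{\mathbb Ey_i}{\tilde y_i}\,\mathbb E(F\tilde y)_i,\qquad\mathbb E[(Fy)_i(Fy)_j]=\frac{\mathbb E[y_iy_j]}{\tilde y_i\tilde y_j}\,\mathbb E[(F\tilde y)_i(F\tilde y)_j].$$
By Theorem 5, the two choices of $F$ give the same mean. Their second moments differ by the entrywise product of two positive semidefinite matrices, which is positive semidefinite by Schur's theorem. The difference is zero if the non-zero singular values are simple. This proves the risk formula, and (a) and (b) follow because $R\ge0$.

For (c), diagonalize $\Sigma$ and $X^\top X$ together, with eigenvalues $w_i$ and $\kappa_i$. Then
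$$R(\lambda)=\sum_{\kappa_i>0}w_i\frac{\lambda^2\beta_i^2+\sigma^2\kappa_i}{(\kappa_i+\lambda)^2}+\sum_{\kappa_i=0}w_i\beta_i^2\ \ge\ R(|\lambda|).\qquad∎$$

In the examples of Section 2.2 and Theorem 4(c), every penalty above $-k_1$ is beaten by the random predictors. Part (a) implies that the best ridge penalties in these examples lie beyond the first pole of the ridge path.

### 2.7 Non-Gaussian random predictors

**Proposition 7.** *Let the entries of $Z$ be i.i.d. copies of $\sqrt{\lambda_*/q}\,\zeta$, where $\zeta$ is bounded with mean 0, variance 1 and $\mathbb E\zeta^4\ne3$. Let $X$ be a $2\times3$ matrix of rank two with $K_{11}\ne K_{22}$ and $K_{12}\ne0$. Then $\Delta_q\ge c/q$ for some $c>0$ and all large $q$. This margin is attained against all real penalties at once.*

*Proof.* Expansion (4) still holds, and $G$ is bounded because $K\succ0$. We now have $\mathbb EH=0$ and
$$\mathbb E[H\Gamma H]=(\operatorname{tr}\Gamma)I+\Gamma+(\mathbb E\zeta^4-3)\operatorname{diag}(\Gamma).$$
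Let $u_1,u_2$ be orthonormal eigenvectors of $K$. The assumptions on $K$ give $u_2^\top\operatorname{diag}(\Gamma)u_1\ne0$.

Take $y=u_1$ and $\ell(b)=\pm u_2^\top K^{-1}Xb$. Then $\ell(\hat\beta_\lambda)=0$ for every penalty, while $\ell(\hat\beta_q)=\pm u_2^\top Gu_1$. With the appropriate sign, the latter has mean $-c_2h^2+O(h^3)$ for some $c_2>0$, and second moment $O(h^2)$. Lemma 1 gives a margin of order $h^2$. ∎

Random signs satisfy these assumptions.

## 3 Discussion

#### Summary and related work

Finitely many Gaussian random predictors are not always dominated by positive ridge regularization, but their advantage is very small. For a fixed underdetermined design it is eventually zero or of order $q^{-13}$, depending on whether there are fewer than 14 distinct non-zero singular values. For Euclidean estimation error it is zero for every $q$.

Richards et al. (2021) computed the proportional-limit risk with added noise features and observed that it approaches the risk of tuned ridge regression. Effective penalties are also known for random features (Jacot et al., 2020) and for sketches (LeJeune et al., 2024). These works use a single deterministic penalty, and their equivalences hold up to an error term. Dereziński et al. (2020) obtained exact formulas by replacing the i.i.d. design with a determinantal one. Theorem 5 keeps the i.i.d. predictors and becomes exact by letting the penalty be random and signed.

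Negative *explicit* penalties have been studied by Wu and Xu (2020), Tsigler and Bartlett (2023) and Patil et al. (2024). Here negative penalties appear *implicitly*, even though $W$ is positive semidefinite. Our worst-case comparison of two risks is in the spirit of Dhillon et al. (2013), who compared principal component regression with ridge regression.

#### Keeping the coefficients of the random predictors

One can also predict with all $p+q$ coefficients, extending each test point by fresh random values. This adds $\tau\,\mathbb E\|Z^\top Gy\|^2$ to $R_q$, so all our upper bounds on the advantage remain valid. In our examples the added term is finite and does not depend on $\Sigma$. Multiplying $\Sigma$ by a large constant therefore preserves the lower bounds too.

#### Scope of the comparison

All risks are conditional on $X$, and the competing ridge penalty is tuned by an oracle. The examples in which ridge regression loses use a test covariance tailored to the design. We have not treated a single penalty tuned for the risk averaged over random designs. We have also not treated the average of $\hat\beta_q$ over many draws of $Z$, which removes the extra variance in (6).

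Within our model, a substantial gain from one draw of many Gaussian predictors must mean that the ridge competitor was not optimally tuned.
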